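# An Elementary Convergence Proof for Learning in Two-Player Supermodular Bayesian Games with Binary Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main convergence theorem of Beggs (2005) for two-player supermodular Bayesian games with binary actions. Under his regularity and step-size assumptions, the thresholds generated by his learning rule almost surely have only equilibria as limit points, and they converge if equilibria are isolated. The proof counts the passages of the thresholds between two quadrants of the plane. It uses martingale convergence, but no differential equation, Lyapounov function or chain recurrence.

Keywords: Bayesian games, learning, threshold strategies, stochastic approximation

JEL Nos: C72, D83

## 1. Introduction

In many Bayesian games with two actions, a player's problem reduces to choosing the signal at which to switch from one action to the other. Beggs (2005, 2009) proposes a rule for learning this cutoff, based on the passive stochastic approximation of Härdle and Nixdorf (1987). His main theorem concerns two players whose actions are strategic complements. Under regularity conditions on the game and the rule, it says that almost surely every limit point of the cutoffs is an equilibrium, however many equilibria there are. This paper proves that theorem in full by elementary means.

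The existing proof draws on a good deal of theory. It obtains boundedness of the cutoffs from the Robbins–Siegmund lemma and a stability argument of Duflo (1996) and Delyon (1996). Results of Benaïm (1999) then place the limit points in the chain recurrent set of a differential equation. Finally, an argument of Benaïm (2000), related to the structure theorem of Hirsch (1999), shows that for a smooth, cooperative and irreducible equation in the plane this set contains only rest points. Later work on cooperative stochastic approximation, such as Benaïm and Faure (2012), also goes through chain recurrence.

Here one observation takes the place of the dynamical systems theory. If the cutoffs return for ever to the vicinity of a point at which their drift is not zero, they must cross a certain half-line infinitely often. Complementarity implies that this half-line is part of the boundary of a quadrant, and that the whole boundary can eventually be crossed in one direction only. Such a boundary cannot be crossed infinitely often. Boundedness takes a few further lines, and the only substantial result quoted is the martingale convergence theorem.

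Several ingredients are borrowed. The estimates of bias and variance are those of Beggs (2005), and are rederived below. Subtracting the tail of a convergent error series is a standard device; Bichler et al. (2026), for example, combine it with barrier comparisons in pricing games. Crossing arguments are familiar in one dimension (see the survey by Pemantle (2007)). Trapping orthants are a basic tool for monotone systems (Smith (1995)), and Hirsch (1985) shows that exact solutions of planar cooperative equations are eventually monotone.

The closest antecedent is Proposition 2.8 of Hirsch (1999), which shows that small perturbations cannot carry an orbit out of a trapping orthant. It corresponds to the first of the two cases below. The second case is the first with time and one axis reversed, a familiar symmetry of planar systems. The contribution here is to show that these two cases, applied directly to the recursion at one suitable corner, give the entire theorem. I have not found this argument in the literature.

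Section 2 illustrates the idea. Sections 3 and 4 set out the game and the rule, Section 5 states the theorem, and Section 6 notes that two of its assumptions can be weakened. Concluding remarks are in Section 7 and proofs in the Appendix.

## 2. An Example

This section is only for intuition. Take the public goods game in Beggs (2005). A project worth 1 to each of two players is carried out if both contribute. Let costs be independent, with densities $f_i$ and distribution functions $\Phi_i$, and let player $i$ contribute when his cost is below $k_i$. The learning rule moves $k_i$, on average, in the direction of $-H_i$, where

$$H_i(k_1,k_2)=f_i(k_i)\big(k_i-\Phi_j(k_j)\big),\qquad j\ne i.$$

What matters is that $H_i$ falls when $k_j$ rises.

Take a point $q$ with $H_1(q)>0$. Then $H_1>0$ on the whole half-line running down from $q$, so the average motion crosses this half-line only to the left. There are now two possibilities, shown in Figure 1.

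- If $H_2(q)>0$, the half-line running left from $q$ is crossed only downwards. The lower left quadrant $L$ has no exit.
- If $H_2(q)<0$, the half-line running right from $q$ is crossed only upwards. The lower right quadrant $R$ has no entrance.

```
     ↓     ↓                        ↑     ↑
  ─────────────● q            q ●─────────────
               │ ←            ← │
        L      │                │      R
               │ ←            ← │

     Case A                         Case B
```

*Figure 1*

Either way, the average motion passes from $R$ to $L$ at most once. The proof makes this reasoning exact for the random, discrete process.

## 3. The Model

The assumptions are those of Beggs (2005) and keep his numbering. Throughout, $j$ is the opponent of $i$, 'increasing' and 'decreasing' are meant weakly, and $|x|=\max(|x_1|,|x_2|)$ for $x\in\mathbb R^2$.

**Assumptions 1–3** *The players are $i=1,2$. Player $i$ chooses an action $a_i\in\{0,1\}$. His type $t_i$ ranges over $\mathbb R$.*

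**Assumption 4** *The pair $(t_1,t_2)$ has a continuous, everywhere positive density $f$.*

Write $f_i$ for the marginal density of $t_i$. Conditioning on $t_i$ refers to the density $f/f_i$, whose distribution function is denoted $F_i(t_j|t_i)$.

The payoff $y_i$ depends on the actions, the types and a state of nature $t_0$. Its expectation given the types is $\pi_i$. The gains from choosing action 1 instead of action 0 are $\Delta y_i(a_j,t_0,t_1,t_2)$ and $\Delta\pi_i(a_j,t_i,t_j)$ respectively.

**Assumption 5** *For every pair of actions, $\pi_i$ exists, is finite and is $f$-integrable.*

**Assumption 6** *There are real numbers $\underline\tau_i,\overline\tau_i$ and $l_i>0$ such that, for both values of $a_j$, $E(\Delta\pi_i(a_j,t_i,t_j)|t_i)$ is below $-l_i$ when $t_i<\underline\tau_i$ and above $l_i$ when $t_i>\overline\tau_i$.*

Extreme types therefore have a dominant action. The next two assumptions supply complementarity.

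**Assumption 7** *The gain $\Delta\pi_i$ rises strictly with $a_j$ and weakly with each type.*

**Assumption 8** *For every $t_j$, the map $t_i\mapsto F_i(t_j|t_i)$ is decreasing.*

A player with *cutoff* $k_i$ takes action 1 exactly when $t_i>k_i$. For $k=(k_1,k_2)$ put

$$H_1(k)=\int f(k_1,s)\,\Delta\pi_1\big(\mathbf 1\{s>k_2\},k_1,s\big)\,ds. \tag{1}$$

Define $H_2$ symmetrically and let $H=(H_1,H_2)$. Thus $H_i(k)$ is the expected gain of type $k_i$ against the cutoff $k_j$, multiplied by $f_i(k_i)$.

**Assumption 9** *$H$ is bounded and $C^1$, and each $\partial H_i/\partial k_i$ is bounded.*

**Assumption 10** *$E(\Delta y_i^2)<\infty$ for each player and both values of $a_j$.*

The economic content of the model enters the proof through three facts.

**Lemma 1** *Under Assumptions 1–9:*

*(a) $H_i$ is decreasing in $k_j$.*

*(b) For some $\tau>0$, $H_i(k)>0$ whenever $k_i>\tau$ and $H_i(k)<0$ whenever $k_i<-\tau$.*

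*(c) If $H(k)=0$, the cutoffs $k$ form a Bayesian equilibrium.*

## 4. The Learning Rule

At each stage $n=1,2,\ldots$ the state and types are drawn afresh from the same distribution, independently of the past. The players act according to their current cutoffs $k(n)$, starting from any fixed $k(1)$. Player $i$ then learns $\Delta\tilde y_i(n)$, the value of $\Delta y_i$ at the current draw and his opponent's current action. He sets

$$k_i(n+1)=k_i(n)-\alpha_nY_i(n),\qquad Y_i(n)=\frac1{h_n}K\!\left(\frac{t_i(n)-k_i(n)}{h_n}\right)\Delta\tilde y_i(n). \tag{2}$$

The kernel $K$ discounts observations made at types far from the cutoff. The step sizes $\alpha_n$ and bandwidths $h_n$ are positive numbers fixed in advance.

**Assumption 11** *$K$ is bounded, with $\int K(u)\,du=1$, $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$.*

These are Lebesgue integrals, so in particular $\int|uK(u)|\,du<\infty$.

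**Assumption 12** *The series $\sum_n\alpha_n$ diverges, while $\sum_n\alpha_nh_n$ and $\sum_n\alpha_n^2/h_n^2$ converge.*

It follows that $\alpha_n\to0$, because $\alpha_n^2=(\alpha_nh_n)(\alpha_n/h_n)$.

## 5. Convergence Results

The following is Theorem 1 of Beggs (2005).

**Theorem 1** *Let Assumptions 1–12 hold and let $k(n)$ follow (2).*

*(a) When the game has just one equilibrium, $k(n)$ tends to it with probability one.*

*(b) Whatever the set of equilibria, with probability one every limit point of $k(n)$ belongs to it. When equilibria are isolated, $k(n)$ tends to one of them with probability one.*

Probability enters the proof only once. It is used to show that almost surely there is a sequence $z(n)$ with

$$z(n+1)=z(n)-\alpha_nH(k(n)),\qquad z(n)-k(n)\to0. \tag{3}$$

The two sequences have the same limit points. The advantage of $z$ is that its direction of motion is exact: $z_i$ can rise only if $H_i(k(n))<0$, and can fall only if $H_i(k(n))>0$.

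The argument of Section 2 can therefore be applied to $z$. Since $H$ is evaluated at $k(n)$ and not at $z(n)$, the half-lines in Figure 1 are thickened to thin strips. No information about the shape of the equilibrium set is required, so a continuum of equilibria needs no separate treatment.

## 6. Extensions

The original proof uses the smoothness of $H$ and the strict inequalities $\partial H_i/\partial k_j<0$. The proof here uses neither, and so also gives the following.

**Corollary** *Theorem 1 remains true, with its other assumptions unchanged, if*

*(i) in Assumption 7, $\Delta\pi_i$ is only weakly increasing in $a_j$, and*

*(ii) in Assumption 9, $H$ is only bounded and continuous, with each $H_i$ Lipschitz in $k_i$ uniformly in $k_j$.*

This admits games in which the opponent's action is irrelevant to a player over some range of types.

## 7. Conclusion

Under Assumptions 1–12, convergence to the equilibrium set follows from two facts: the accumulated errors converge, and each player's drift is monotone in the other's cutoff. The crossing argument is specific to the plane, where two half-lines enclose a region. It does not replace the general theory of cooperative stochastic approximation, which allows more dimensions and weaker control of the errors. The further results of Beggs (2005), on rates of convergence, bounded type spaces, more players and potential games, have not been considered.

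## Appendix

### Proof of Lemma 1

Take $i=1$, the other case being symmetric. Fix $k_2$ and put

$$g(t,s)=\Delta\pi_1(\mathbf 1\{s>k_2\},t,s),\qquad D(t)=\int g(t,s)\,dF_1(s|t).$$

Then $D(t)$ is the expected gain of type $t$, and $H_1(k)=f_1(k_1)D(k_1)$ with $f_1>0$.

By Assumption 7, raising $k_2$ lowers $g$. This gives (a).

By the same assumption, $g$ lies between $\Delta\pi_1(0,t,s)$ and $\Delta\pi_1(1,t,s)$. So (b) follows from Assumption 6.

Finally, $g$ is increasing in both arguments. For $t<t'$, the stochastic dominance in Assumption 8 therefore gives

$$D(t)\le\int g(t,s)\,dF_1(s|t')\le D(t').$$

If $H_1(k)=0$, it follows that $D\le0$ below $k_1$ and $D\ge0$ above it, with $D(k_1)=0$. The cutoff $k_1$ then prescribes a best action for every type. This gives (c). ∎

### Proof of Theorem 1 and the Corollary

Only the weaker assumptions of the Corollary are used. Let $M>0$ be a bound for $|H|$, and let $\Lambda$ be a Lipschitz constant for each $H_i$ in $k_i$.

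**Step 1: Removing the Noise**

Let $\bar Y(n)$ be the expectation of $Y(n)$ given the draws before stage $n$. Those draws determine $k(n)$. Integrating out $t_0$ and $t_2$, and substituting $t_1=k_1(n)+h_nu$, gives

$$\bar Y_1(n)=\int K(u)\,H_1\big(k_1(n)+h_nu,\;k_2(n)\big)\,du,$$

and symmetrically for player 2. Since $K$ integrates to one,

$$|\bar Y(n)-H(k(n))|\le\Lambda h_n\int|uK(u)|\,du.$$

By Assumption 12, $\sum_n\alpha_n\big(\bar Y(n)-H(k(n))\big)$ therefore converges absolutely.

Next, $\Delta\tilde y_i(n)^2$ is at most the sum of $\Delta y_i^2$ over the two values of $a_j$. As $K$ is bounded, Assumption 10 yields a constant $C$ with

$$E\big[(Y_i(n)-\bar Y_i(n))^2\big]\le E\big[Y_i(n)^2\big]\le C/h_n^2.$$

The partial sums of $\sum_n\alpha_n(Y_i(n)-\bar Y_i(n))$ thus form a martingale with second moments at most $C\sum_n\alpha_n^2/h_n^2<\infty$. A martingale with bounded second moments converges almost surely to a finite limit (see Billingsley (1995), Theorem 35.5).

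Almost surely, then, one may define

$$z(n)=k(n)-\sum_{m\ge n}\alpha_m\big(Y(m)-H(k(m))\big).$$

This sequence satisfies (3), by (2) and because the tails of a convergent series tend to zero. Its steps have length at most $M\alpha_n$, which tends to zero. Fix such a realisation for the rest of the proof.

**Step 2: Boundedness**

For large $n$, both $|z(n)-k(n)|$ and $M\alpha_n$ are at most 1. If $|z_i(n)|>\tau+1$, then by Lemma 1(b) $z_i$ moves towards zero, so $|z_i(n+1)|\le|z_i(n)|$. Otherwise $|z_i(n+1)|\le\tau+2$. Hence $z(n)$ is bounded.

**Step 3: Limit Points are Zeroes of $H$**

Suppose that $p$ is a limit point of $z(n)$ with $H(p)\ne0$. Both (3) and Lemma 1(a) are preserved if the players are interchanged, or if $k$, $z$ and $H(x)$ are replaced by $-k$, $-z$ and $-H(-x)$. One may therefore assume that $H_1(p)>0$.

Choose $r,c>0$ such that $H_1\ge c$ on the square $B=\{x:|x-p|\le2r\}$. Since $c\le M$, this square contains the open rectangle

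$$U=(p_1-cr/M,\;p_1)\times(p_2+r,\;p_2+2r).$$

Choose a square $S=\{x:|x-q|\le\varepsilon\}\subset U$, with $\varepsilon>0$, on which either $H_2\ge0$ throughout or $H_2\le0$ throughout. If $H_2$ vanishes on all of $U$, any square in $U$ will do. If not, take $q\in U$ with $H_2(q)\ne0$ and use continuity. Put

$$L=\{x:x_1<q_1,\ x_2<q_2\},\qquad R=\{x:x_1\ge q_1,\ x_2<q_2\}.$$

*The sequence $z$ steps from $R$ to $L$ infinitely often.* Let $n\to\infty$ along a subsequence on which $z(n)\to p$. Let $m>n$ be the first index with $\alpha_n+\dots+\alpha_{m-1}\ge r/M$. It exists because $\sum_n\alpha_n=\infty$, and this sum tends to $r/M$ because the step sizes tend to zero. By (3),

$$\max_{n\le l\le m}|z(l)-p|\le r+o(1).$$

For large $n$ in the subsequence, it follows that $z_2(l)<q_2$ and $k(l)\in B$ whenever $n\le l\le m$. Using (3) again, and the fact that $q\in U$,

$$z_1(m)\le z_1(n)-cr/M<q_1<z_1(n).$$

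So between stages $n$ and $m$ the sequence starts in $R$, stays in $L\cup R$ and ends in $L$. One of these steps goes from $R$ to $L$.

*The sequence $z$ steps from $R$ to $L$ only finitely often.* Consider only $n$ so large that $k(n)$ is within $\varepsilon$ of both $z(n)$ and $z(n+1)$. Then $|k_i(n)-q_i|\le\varepsilon$ whenever $q_i$ lies between $z_i(n)$ and $z_i(n+1)$. Since $H_1>0$ on $S$, Lemma 1(a) gives

$$H_1(x)>0\quad\text{if }|x_1-q_1|\le\varepsilon\text{ and }x_2\le q_2+\varepsilon. \tag{4}$$

*Case A: $H_2\ge0$ on $S$.* By Lemma 1(a),

$$H_2(x)\ge0\quad\text{if }|x_2-q_2|\le\varepsilon\text{ and }x_1\le q_1+\varepsilon. \tag{5}$$

A step out of $L$ would have $z_i(n)<q_i\le z_i(n+1)$ for some $i$, with $z_j(n)<q_j$. But then (4) or (5) gives $H_i(k(n))\ge0$, so $z_i$ cannot rise. Hence $z$ can no longer leave $L$, and it enters $L$ only finitely often.

*Case B: $H_2\le0$ on $S$.* By Lemma 1(a),

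$$H_2(x)\le0\quad\text{if }|x_2-q_2|\le\varepsilon\text{ and }x_1\ge q_1-\varepsilon. \tag{6}$$

A step into $R$ would be of one of two kinds.

- $z_1(n)<q_1\le z_1(n+1)$, with $z_2(n+1)<q_2$. Then (4) applies to $k(n)$, so $z_1$ cannot rise.
- $z_2(n)\ge q_2>z_2(n+1)$, with $z_1(n+1)\ge q_1$. Then (6) applies to $k(n)$, so $z_2$ cannot fall.

Hence $z$ can no longer enter $R$, and it leaves $R$ only finitely often.

The two italicised claims contradict each other. Therefore $H(p)=0$.

**Step 4: Convergence**

By Step 2, the set $P$ of limit points of $z(n)$, which is also that of $k(n)$, is non-empty and compact, and the distance from $z(n)$ to $P$ tends to zero. By Step 3 and Lemma 1(c), every point of $P$ is an equilibrium.

If equilibria are isolated, $P$ is finite. Choose $\delta>0$ such that distinct points of $P$ are more than $3\delta$ apart. Eventually $z(n)$ is always within $\delta$ of $P$ and its steps are shorter than $\delta$, so it stays within $\delta$ of a single point of $P$. That point is its only limit point, and both $z(n)$ and $k(n)$ converge to it. This proves (b), and (a) is a special case. ∎
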